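# Generic Stability of Exact Penalty for Superlinear C² Problems in Hilbert Spaces with Inequality Constraints in Asplund Spaces

Claude

*Autonomous unpublished manuscript*

For convex constraints, Slater's condition is known to give an exact penalty that survives perturbations of the data. We prove a generic nonconvex counterpart. The cost and the constraint map are C² on a Hilbert space, with second derivatives bounded on bounded sets. The cost grows superlinearly, and the constraint takes values in an Asplund space ordered by a cone with nonempty interior. For an open dense set of linear cost perturbations and strictly feasible right-hand sides, a linearized Slater condition holds at all approximate solutions, and the generalized exact penalty property is stable. No compactness, Fredholm or Palais–Smale condition is assumed. With finitely many constraints, the solution is moreover unique and nondegenerate on an open dense set. Generic stability fails for C^{1,1} data, for C² data on $L^q$ with $q>2$, and for a quadratic constraint with values in a non-Asplund space.

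*Keywords:* Approximate solution, Asplund space, constraint qualification, generic property, penalty function

*2020 Mathematics Subject Classification:* 90C31, 90C48, 49K27, 49K40

## 1. Introduction

Exact penalization, introduced by Eremin [9] and Zangwill [20], replaces a constrained problem by one unconstrained problem. See [3] for a survey. We apply it to the family

$$f(x)-\langle p,x\rangle\to\min\quad\text{subject to } G(x)\le c. \tag{P}$$

Here $x$ belongs to a Hilbert space, $G$ takes values in an ordered Banach space, and $p,c$ are parameters.

In infinite dimensions (P) may have no solution. Zaslavski [21, 22] therefore studied the *generalized* exact penalty property: approximate solutions of the penalized problem lie near approximate solutions of the constrained one. He proved in [22], in any Banach space, that a single penalty coefficient works for all small perturbations of a problem whose constraints are convex and have a Slater point. For one constraint he also allowed small nonconvex perturbations.

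For convex constraints, Slater's condition holds after an arbitrarily small increase of any feasible right-hand side. Thus [22] shows that a stable exact penalty is typical for convex constraints. We ask whether this remains true without convexity.

Without convexity, one needs a constraint qualification at the unknown solutions. The usual way to obtain it generically is Sard's theorem. Spingarn and Rockafellar [17] did this in finite dimensions, with an order of smoothness that grows with the dimension. Semialgebraic versions are given in [1, 6]. On a Hilbert space, however, Sard's theorem fails even for one $C^\infty$ function [12], and Smale's version [16] requires a Fredholm map.

Other known results avoid Sard's theorem but have different conclusions. Clarke [4] showed that a problem with finitely many inequalities is calm for almost every right-hand side. This gives classical exactness, but neither the generalized property nor its stability. Generic existence and well-posedness are treated in [8, 11], and stronger conclusions for convex programs in [10].

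Theorem 2.3 answers the question for C² data under a growth condition and an Asplund condition on $G''$. The map $G$ stays fixed and only $p$ and $c$ vary. The number of constraints may be infinite, and the ordering cone may be any closed convex cone with interior. Nonsmooth convex terms are also allowed, at the price of one more parameter. For finitely many constraints, Theorem 4.1 is a Hilbert space counterpart of the Spingarn–Rockafellar theorem for global solutions. To our knowledge, neither result was known even for one smooth constraint. Theorem 6.1 shows that the continuity of second derivatives, the Hilbert structure, the Asplund condition and the freedom to vary $p$ cannot simply be dropped.

The proof has two main steps. First we nearly minimize the size of a multiplier plus a charge for the curvature used to obtain it. This produces two almost optimal points at distance $O(\sqrt t)$ whose constraint levels differ by $t$. Choosing an almost extremal derivative is an idea we take from Preiss [14]. Then we translate the smooth data by half the difference of the two points. Since the midpoint rule is exact for quadratic maps, one point becomes a Slater point for the linearization at the other. The passage from a Slater point to a stable penalty follows [22].

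## 2. Preliminaries and the main result

Let $X$ be a real Hilbert space and $Y$ a real Banach space. Closed balls are denoted by $B(x,\rho)$, and $s_+=\max\{s,0\}$. Let $K\ne Y$ be a closed convex cone in $Y$ with nonempty interior, and write $y\le y'$ if $y'-y\in K$. Fix $e$ with $B(e,1)\subset K$. Then

$$-\|y\|e\le y\le\|y\|e\quad\text{for all } y\in Y. \tag{1}$$

We measure constraint violation by

$$r(y)=\min\{s\ge0: y\le se\}.$$

This function is sublinear, monotone and 1-Lipschitz, and it vanishes exactly when $y\le0$.

A Banach space is *Asplund* if each of its separable subspaces has a separable dual. Reflexive spaces are Asplund. We use the following assumptions.

**(A1)** The maps $f:X\to\mathbb R$ and $G:X\to Y$ are of class C², with second derivatives bounded on bounded sets. The function $h:X\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous. The map $H:X\to Y$ is continuous and convex with respect to $\le$.

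**(A2)** For each $x\in X$ there are an Asplund space $Z$, a bounded bilinear map $A:X\times X\to Z$ and a bounded linear map $J:Z\to Y$ such that $G''(x)=J\circ A$.

**(A3)** $(f(x+w)+h(x))/\|x\|\to\infty$ as $\|x\|\to\infty$, uniformly for $w$ in bounded sets.

For $\pi=(p,c,w)\in X\times Y\times X$ set

$$F_\pi(x)=f(x+w)+h(x)-\langle p,x\rangle,\qquad Q_\pi(x)=G(x+w)+H(x)-c,$$

and consider

$$F_\pi(x)\to\min\quad\text{subject to }Q_\pi(x)\le0. \tag{$P_\pi$}$$

If $h=0$ and $H=0$, then $w$ only changes the variable and we recover (P).

**Example 2.1.** Assumption (A2) holds if $Y$ is Asplund, as in nonlinear and semidefinite programming. It also holds if $G$ is a C² map into a reflexive space continuously embedded in $Y$. This is a common situation for pointwise state constraints, with a Sobolev space embedded in a space of continuous functions. More generally, by the factorization theorem of [5], it suffices that each set $\{G''(x)(u,u'):\|u\|,\|u'\|\le1\}$ be relatively weakly compact.

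**Example 2.2.** Let $g_1,\dots,g_n$ be continuous functions such that each $g_i+\rho\|\cdot\|^2$ is convex. Take these convex functions as the components of $H$, and let $G(x)=-\rho\|x\|^2(1,\dots,1)$. Then $w$ adds the same affine function to all the constraints $g_i$.

Let $\mathcal P$ be the open set of all $\pi$ such that $Q_\pi(x)\in-\operatorname{int}K$ for some $x\in\operatorname{dom}h$. We call these parameters *strictly feasible*. For $\pi\in\mathcal P$ let $v(\pi)$ be the infimum in $(P_\pi)$, which is finite, and put

$$S_\delta(\pi)=\{x\in X: Q_\pi(x)\le\delta e,\ F_\pi(x)\le v(\pi)+\delta\},\qquad\delta>0.$$

These sets are nonempty and closed. If their diameters tend to zero with $\delta$, we say that they *shrink* to their common point. That point is then the unique solution.

A strictly feasible point stays feasible for nearby parameters. Hence, by (A3), each element of $\mathcal P$ has an open neighborhood $\mathcal N\subset\mathcal P$ for which there is a closed ball $B$ with

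$$S_1(\pi)\subset B\quad\text{for all }\pi\in\mathcal N. \tag{2}$$

Linearizing the smooth part of the constraint at $x$ gives

$$T_\pi(x,\theta)=G(x+w)+G'(x+w)(\theta-x)+H(\theta)-c.$$

We call $\pi\in\mathcal P$ *regular* if there are $\theta\in\operatorname{dom}h$ and $\delta\in(0,1]$ such that

$$T_\pi(x,\theta)\le-\delta e\quad\text{for all }x\in S_\delta(\pi). \tag{3}$$

Condition (3) persists when $\delta$ is decreased. For $G=0$ it is Slater's condition. For $h=0$ and $H=0$ it is a uniform form of Robinson's condition [15].

Our perturbations are modeled on those of [22]. An *$\eta$-perturbation* of $(P_\pi)$ is a pair $(\tilde F,\tilde Q)$ obtained by replacing $h$ by $\tilde h+\ell_0$ and $H$ by $\tilde H+\ell$, where:

- $\tilde h$ and $\tilde H$ are as in (A1), and on $B(0,1/\eta)$ we have $h-\eta\le\tilde h\le h+\eta$ and $\|\tilde H-H\|\le\eta$;
- on $B(0,1/\eta)$ the maps $\ell_0:X\to\mathbb R$ and $\ell:X\to Y$ are $\eta$-Lipschitz and bounded in norm by $\eta$;
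- $\tilde F\ge F_\pi-1$ on $X$.

We call $\pi\in\mathcal P$ *penalty stable* if there are $\eta,\Lambda>0$ with the following property.

**(P1)** Let $\|\pi'-\pi\|\le\eta$ and let $(\tilde F,\tilde Q)$ be an $\eta$-perturbation of $(P_{\pi'})$. Let $\lambda\ge\Lambda$, $0<\epsilon\le\eta$ and $\Psi=\tilde F+\lambda\, r\circ\tilde Q$. If $\Psi(x)\le\inf\Psi+\epsilon$, then there is $y\in X$ such that

$$\|y-x\|\le\epsilon,\qquad \tilde Q(y)\le0,\qquad \tilde F(y)\le\Psi(x).$$

In particular, the penalized and constrained infima coincide, and $y$ is an $\epsilon$-approximate solution of the constrained problem. The property passes to every larger penalty that vanishes on the feasible set. It therefore covers the weighted sums used in [22]. By definition, the penalty stable parameters form an open set.

**Theorem 2.3.** *Assume (A1)–(A3). Then the regular parameters form an open dense subset of $\mathcal P$, and each of them is penalty stable. For $\pi$ in a dense $G_\delta$ subset of $\mathcal P$, the sets $S_\delta(\pi)$ also shrink to a point.*

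When $h=0$ and $H=0$, regularity does not depend on $w$. This gives the following statement about (P).

**Corollary 2.4.** *Assume (A1)–(A3) with $h=0$ and $H=0$. Then there is an open dense set of pairs $(p,c)$ in $X\times(G(X)+\operatorname{int}K)$ for which (P) satisfies (3) and is penalty stable.*

## 3. Proof of Theorem 2.3

Besides Ekeland's principle [7], we use two known results.

**Stegall's principle** [18]. Let $B$ be a closed ball in a reflexive space and let $\psi:B\to\mathbb R\cup\{\infty\}$ be proper, lower semicontinuous and bounded below. Then there are continuous linear functionals $p$ of arbitrarily small norm such that $\psi-p$ attains its minimum on $B$.

For a function $V$ finite at $z$, write $\zeta\in\partial V(z)$ if $\zeta$ is a continuous linear functional with $V(z+y)\ge V(z)+\zeta(y)-o(\|y\|)$.

**Mean value inequality** ([13, Theorem 3.49 and Corollary 3.50], originating in [19]). Let $Z$ be Asplund and let $V:Z\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and finite at distinct points $a,b$. Let $O$ be an open set containing $[a,b]$. If $\zeta(b-a)\le k$ for all $z\in O$ and $\zeta\in\partial V(z)$, then $V(b)-V(a)\le k$.

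**Lemma 3.1.** *Suppose that $\pi$ satisfies (3). Then every $\pi'$ close to $\pi$ is regular and satisfies $S_{\delta/2}(\pi')\subset S_\delta(\pi)$. Moreover, $\pi$ is penalty stable.*

*Proof.* Put $v=v(\pi)$. For $x_s=x+s(\theta-x)$, convexity of $H$ and (1) give

$$Q_\pi(x_s)\le(1-s)Q_\pi(x)+sT_\pi(x,\theta)+o(s)e\quad\text{as }s\downarrow0. \tag{4}$$

Apply this to a feasible $x$ with $F_\pi(x)<v+\delta/8$. Since $h$ is convex and $h(\theta)<\infty$, a small $s$ gives a point $\hat x$ with

$$Q_\pi(\hat x)\in-\operatorname{int}K,\qquad F_\pi(\hat x)<v+\delta/8.$$

By (A3), choose $B=B(0,R)$ containing $\theta$ and $\hat x$ such that $F_{\pi'}>v+3$ outside $B$ whenever $\|\pi'-\pi\|\le1$. As $\pi'\to\pi$, the maps $F_{\pi'}$, $Q_{\pi'}$ and $T_{\pi'}(\cdot,\theta)$ converge uniformly on $B\cap\operatorname{dom}h$. The point $\hat x$ shows that $v(\pi')\le v+\delta/4$ for $\pi'$ near $\pi$. This proves the inclusion, and also (3) for $\pi'$ with $\delta/2$.

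Now take the data of (P1), with $\eta\le\min\{1/R,\delta/4\}$ small and $\Lambda$ large. The point $\hat x$ is feasible for the perturbed problem and $\tilde F(\hat x)\le v+\delta/4$. Hence $\Psi(x)\le v+\delta/2$ and $x\in B$. Ekeland's principle on $B$ gives $y\in B$ with $\|y-x\|\le\epsilon$, $\Psi(y)\le\Psi(x)$ and

$$\Psi(y)\le\Psi(z)+\|z-y\|\quad\text{for all }z\in B. \tag{5}$$

The functions $\tilde F$ have a common lower bound on $B$. Thus $r(\tilde Q(y))\le\delta/2$ for large $\Lambda$, and $y\in S_\delta(\pi)$ for small $\eta$.

Let $y_s=y+s(\theta-y)$. We have $\|\ell(y_s)-(1-s)\ell(y)\|\le(2R+1)\eta s$. For small $\eta$, the computation in (4), together with (3), shows that for all small $s>0$

$$\tilde Q(y_s)\le(1-s)\tilde Q(y)-\tfrac12s\delta e,\qquad \tilde F(y_s)\le\tilde F(y)+Ms.$$

Here $M$ does not depend on the perturbation, because $f'$ is bounded on bounded sets and $\tilde h(\theta)-\tilde h(y)\le h(\theta)-\inf_Bh+2$.

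If $r(\tilde Q(y))>0$, then $r(\tilde Q(y_s))\le r(\tilde Q(y))-s\delta/2$ for small $s$. By (5), $\lambda\delta/2\le M+2R$, which is false for large $\Lambda$. So $y$ is feasible and (P1) holds. ∎

It remains to prove density. Translating $x$, adding a constant to the cost, and absorbing a fixed parameter into $f$ and $G$ preserve the assumptions and the notion of regularity. We write $F,Q$ for $F_0,Q_0$.

**Lemma 3.2.** *Every nonempty open subset of $\mathcal P$ contains a parameter which, after these changes, is $\pi=0$ and has the following properties. Relation (2) holds for a neighborhood $\mathcal N$ of $0$ and a ball $B\ni0$. Also $F(0)=0$, $Q(0)\le0$, and for some $\alpha,N>0$*

$$F(x)\ge2\alpha\|x\|^2-Nr(c)\quad\text{whenever }x\in B,\ Q(x)\le c. \tag{6}$$

*Proof.* We may assume that the open set is a neighborhood $\mathcal N$ of $0$ satisfying (2). Let $\alpha\in(0,1)$ and $N>0$. Stegall's principle gives $\bar p$ with $\|\bar p\|\le\alpha$ and a minimizer $x^\circ$ on $B$ of

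$$F(x)-2\alpha\|x\|^2-\langle\bar p,x\rangle+Nr(Q(x)).$$

Comparison with a feasible point of $B\cap\operatorname{dom}h$ shows that $s^\circ=r(Q(x^\circ))=O(1/N)$. Put $p^\circ=\bar p+4\alpha x^\circ$ and $c^\circ=s^\circ e$. For small $\alpha$ and large $N$ we have $(p^\circ,c^\circ,0)\in\mathcal N$.

If $x\in B$ and $Q(x)\le c^\circ+c$, then $r(Q(x))\le s^\circ+r(c)$. Hence

$$F(x)-F(x^\circ)-\langle p^\circ,x-x^\circ\rangle\ge2\alpha\|x-x^\circ\|^2-Nr(c).$$

Now move $x^\circ$ and $(p^\circ,c^\circ,0)$ to the origin and subtract a constant from the cost. ∎

Fix this normalization and write $G''(0)=J\circ A$ as in (A2). Replacing $Z$ by $Z\times\mathbb R$ and rescaling its norm, we may assume that $\|J\|\le1$ and that $e=J\hat e$ for some $\hat e\in Z$.

In the rest of this section, $C$ denotes constants that depend only on the objects fixed so far. They do not depend on the numbers $\epsilon,\rho,t$ below.

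**Lemma 3.3.** *Let $\epsilon,\rho\in(0,1/2)$. For every sufficiently small $t>0$ there are $x_0,x_1\in B\cap\operatorname{dom}h$, $p_1\in X$, $c_1\in Y$ and $\zeta\in Z^*$ such that*

$$\|x_0\|,\|x_1\|\le2\rho,\qquad\|p_1\|,\|c_1\|\le C\rho,\qquad\|\zeta\|\le C,$$

$$Q(x_1)\le c_1,\qquad Q(x_0)\le c_1-te,\qquad\|x_1-x_0\|^2\le Ct, \tag{7}$$

*and*

$$F(x)-F(x_1)-\langle p_1,x-x_1\rangle\ge\tfrac\alpha2\|x-x_1\|^2+\zeta(y)-\epsilon\|y\|-C\epsilon t \tag{8}$$

*whenever $x\in B$, $y\in Z$, $\|y\|\le t^{1/3}$ and $Q(x)\le c_1+Jy$.*

*Proof. Step 1: a family of value functions.* Let $\mathcal Q$ be the set of finite sums

$$q(x)=\sum_j\beta_j\|x-a_j\|^2,\qquad\beta_j\ge0,\quad\|a_j\|\le\rho,\quad m(q):=\sum_j\beta_j\le\alpha/2.$$

For $q\in\mathcal Q$ and $z\in Z$ put

$$\Phi_q=F-\alpha\|\cdot\|^2+q,\qquad V_q(z)=\sup_{s>0}\ \inf\{\Phi_q(x):x\in B,\ Q(x)\le Jz+se\}.$$

The function $V_q$ is bounded below, and it is lower semicontinuous by (1). Its definition gives two facts.

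(a) If $x\in B$ and $Q(x)\le Jz$, then $\Phi_q(x)\ge V_q(z)$.

(b) If $V_q(z)<\infty$ and $s>0$, then some $x\in B$ satisfies $Q(x)\le Jz+se$ and $\Phi_q(x)\le V_q(z)+s$.

Consider the open set

$$O=\{z\in Z:Jz\in\operatorname{int}K,\ \|z\|<\alpha\rho^2/(4N)\}.$$

By (a) with $x=0$, we have $V_q\le q(0)\le\alpha\rho^2/2$ on $O$.

For $\zeta\in\partial V_q(z)$ put $\mu(\zeta)=-\zeta(\hat e)$. The function $V_q$ does not increase in any direction whose image under $J$ lies in $K$. By (1), the directions $\|y\|\hat e\pm y$ are of this kind. Therefore

$$\|\zeta\|\le\mu(\zeta). \tag{9}$$

*Step 2: an almost extremal subgradient.* Let $M=2N+2$ and $\Gamma=4M/\alpha$. Define

$$\tau=\inf\{\mu(\zeta)+\Gamma m(q):q\in\mathcal Q,\ z\in O,\ \zeta\in\partial V_q(z)\}.$$

For small $s>0$ we have $[s\hat e,2s\hat e]\subset O$ and $V_0(s\hat e)\le0$. By (6), $V_0(2s\hat e)\ge-2Ns$. The mean value inequality then gives a subgradient of $V_0$ at a point of $O$ with $\mu<2N+1$. Thus $0\le\tau\le2N+1$.

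Fix $q,z,\zeta$ with

$$\mu+\Gamma m(q)<\tau+\epsilon,\qquad\text{where }\mu=\mu(\zeta). \tag{10}$$

Then $\|\zeta\|\le\mu\le M$ and $m(q)\le\alpha/4$. By (a) and the definition of a subgradient, there is $\sigma>0$ such that

$$\Phi_q(x)\ge V_q(z)+\zeta(y)-\epsilon\|y\|\quad\text{if }x\in B,\ \|y\|\le\sigma,\ Q(x)\le J(z+y). \tag{11}$$

*Step 3: the two points.* Take $t>0$ so small that

$$[z,z+2t\hat e]\subset O,\qquad t\le\alpha\rho^2/4,\qquad t^{1/3}+2t\|\hat e\|\le\sigma.$$

Put $s=\epsilon t$. By (b), there is $x_0\in B$ with

$$Q(x_0)\le Jz+se,\qquad\Phi_q(x_0)\le V_q(z)+s.$$

Since $z+s\hat e\in O$, relation (6) yields

$$\alpha\|x_0\|^2-\alpha\rho^2/4\le\Phi_q(x_0)\le\alpha\rho^2/2+s.$$

Hence $\|x_0\|\le\rho$. It follows that

$$q_1=q+(\epsilon/\Gamma)\|\cdot-x_0\|^2$$

belongs to $\mathcal Q$.

By (10) and the definition of $\tau$, every subgradient $\zeta_1$ of $V_{q_1}$ at a point of $O$ satisfies $\mu(\zeta_1)>\mu-2\epsilon$. Also, by (a),

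$$V_{q_1}(z+s\hat e)\le\Phi_{q_1}(x_0)=\Phi_q(x_0)\le V_q(z)+s.$$

The mean value inequality on $[z+s\hat e,z+t\hat e]$ now gives

$$V_{q_1}(z+t\hat e)\le V_q(z)+s-(\mu-2\epsilon)(t-s).$$

Put $c_1=Jz+(t+s)e$. By (b), there is $x_1\in B$ with $Q(x_1)\le c_1$ and

$$\Phi_q(x_1)+(\epsilon/\Gamma)\|x_1-x_0\|^2\le V_q(z)-\mu(t+s)+C\epsilon t. \tag{12}$$

Let $x,y$ be as in the statement. Apply (11) with $(t+s)\hat e+y$ in place of $y$, and use (12). We obtain

$$\Phi_q(x)-\Phi_q(x_1)\ge(\epsilon/\Gamma)\|x_1-x_0\|^2+\zeta(y)-\epsilon\|y\|-C\epsilon t. \tag{13}$$

For $x=x_1$ and $y=0$ the factor $\epsilon$ cancels, and $\|x_1-x_0\|^2\le Ct$. This proves (7), and $\|x_1\|\le2\rho$ for small $t$.

Finally, put $p_1=2\alpha x_1-\nabla q(x_1)$. Then $\|p_1\|,\|c_1\|\le C\rho$, and

$$\Phi_q(x)-\Phi_q(x_1)=F(x)-F(x_1)-\langle p_1,x-x_1\rangle-(\alpha-m(q))\|x-x_1\|^2.$$

So (13) implies (8). ∎

**Lemma 3.4.** *There are regular parameters $\pi$ arbitrarily close to $0$ for which some $S_\delta(\pi)$ has arbitrarily small diameter.*

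*Proof.* Let $\epsilon\in(0,1/2)$ be small, as specified at the end. Choose $\rho$ so small that

$$\|f''(x)-f''(0)\|\le\epsilon,\qquad\|G''(x)-G''(0)\|\le\epsilon\quad\text{on }B(0,3\rho). \tag{14}$$

Apply Lemma 3.3 with a small $t$. Put $d=x_1-x_0$ and $\bar x=(x_0+x_1)/2$. Define $\pi=(p,c,w)$ by

$$w=-d/2,\qquad c=c_1+G(\bar x)-G(x_1),$$

$$\langle p,u\rangle=\langle p_1,u\rangle+f''(0)(w,u)-\zeta(A(w,u)),\qquad u\in X.$$

Then $\|w\|\le C\sqrt t$ and $\|\pi\|\le C(\rho+\sqrt t)$, so we may assume that $\pi\in\mathcal N$. Since $x_1+w=\bar x$, we have $Q_\pi(x_1)=Q(x_1)-c_1\le0$. In particular, $v(\pi)\le F_\pi(x_1)$.

*Step 1: locating the approximate solutions.* Put $\delta=\epsilon t$ and let $x=x_1+u\in S_\delta(\pi)$. By (2), $x\in B$. Let $\omega$ be the supremum of the two norms in (14) over the parallelogram $x_1+[0,1]u+[0,1]w$. By (A1), $\omega\le C$. Integrating the second derivatives over this parallelogram gives

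$$f(x+w)-f(x)-f(\bar x)+f(x_1)=f''(0)(w,u)+R_f,$$

$$G(x+w)-G(x)-G(\bar x)+G(x_1)=JA(w,u)+R_G,$$

where $|R_f|,\|R_G\|\le\omega\|w\|\|u\|$.

The inequality $Q_\pi(x)\le\delta e$ and (1) imply that $Q(x)\le c_1+Jy$, where

$$y=-A(w,u)+(\delta+\omega\|w\|\|u\|)\hat e.$$

For small $t$ we have $\|y\|\le C\sqrt t\le t^{1/3}$, so (8) applies. The terms $\zeta(A(w,u))$ cancel, and we obtain

$$\begin{aligned}
\delta\ge F_\pi(x)-F_\pi(x_1)&=F(x)-F(x_1)-\langle p_1,u\rangle+\zeta(A(w,u))+R_f\\
&\ge\tfrac\alpha2\|u\|^2-C(\omega+\epsilon)\sqrt t\,\|u\|-C\epsilon t.
\end{aligned} \tag{15}$$

Since $\omega\le C$, this first gives $\|u\|\le C\sqrt t$. For small $t$ the parallelogram therefore lies in $B(0,3\rho)$, and $\omega\le\epsilon$. A second use of (15) gives

$$\|u\|\le C\sqrt{\epsilon t}. \tag{16}$$

*Step 2: the point $x_0$ satisfies (3).* Substituting $x+w=\bar x+u$ and the definition of $c$, we find

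$$\begin{aligned}
T_\pi(x,x_0)=Q(x_0)-c_1&+[G(x_1)-G(x_0)-G'(\bar x)d]\\
&+[G(\bar x+u)-G(\bar x)-G'(\bar x+u)u]\\
&+[(G'(\bar x)-G'(\bar x+u))d].
\end{aligned}$$

The first bracket equals

$$\int_0^{1/2}\big(G'(\bar x+sd)+G'(\bar x-sd)-2G'(\bar x)\big)d\;ds.$$

By (14), its norm is at most $\epsilon\|d\|^2$. The other two brackets have norms at most $C\|u\|^2$ and $C\|u\|\|d\|$. By (1), (7) and (16),

$$T_\pi(x,x_0)\le-(1-C\sqrt\epsilon)\,te.$$

Choose $\epsilon$ with $C\sqrt\epsilon\le1/2$. Then (3) holds with $\theta=x_0$. Since $\rho$ and then $t$ can be taken arbitrarily small, (16) completes the proof. ∎

For $k\ge1$ let $\mathcal R_k$ be the set of regular $\pi$ such that $\operatorname{diam}S_\delta(\pi)<1/k$ for some $\delta$. By Lemmas 3.2 and 3.4, each $\mathcal R_k$ is dense in $\mathcal P$. By Lemma 3.1, each $\mathcal R_k$ is open, the set of all regular parameters is open, and its elements are penalty stable. By Baire's theorem, $\bigcap_k\mathcal R_k$ is the required dense $G_\delta$ set. Theorem 2.3 is proved. ∎

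## 4. A refinement of Theorem 2.3 for finitely many smooth constraints

Now let $Y=\mathbb R^n$ with the maximum norm, $K=\mathbb R^n_+$, $e=(1,\dots,1)$ and $G=(g_1,\dots,g_n)$. Let $h=0$ and $H=0$. We omit $w$ and write $\pi=(p,c)$.

A solution $x$ of (P), with active set $I=\{i:g_i(x)=c_i\}$, is *nondegenerate* if:

- the gradients $\nabla g_i(x)$, $i\in I$, are linearly independent;
- $\nabla f(x)+\sum_{i\in I}\lambda_i\nabla g_i(x)=p$ with all $\lambda_i>0$;
- the form $f''(x)+\sum_{i\in I}\lambda_ig_i''(x)$ is coercive on $\bigcap_{i\in I}\ker g_i'(x)$.

**Theorem 4.1.** *In this setting assume (A1) and (A3). There is an open dense subset of $\mathcal P$ on which (P) is penalty stable and the sets $S_\delta(\pi)$ shrink to a nondegenerate solution. On this subset the solution and its multipliers are C¹ functions of $\pi$.*

The order of smoothness required depends neither on $n$ nor on the dimension of $X$.

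## 5. Proof of Theorem 4.1

We first show that the solutions of nearby problems fill an open subset of $X$. Maxima of vectors are taken coordinatewise.

**Lemma 5.1.** *For every nonempty open $\mathcal N\subset\mathcal P$ there are $b\in\mathbb R^n$, $N>0$ and a nonempty open $U\subset X$ with the following property. Put*

$$\Phi=f+N\sum_i(g_i-b_i)_+^3,\qquad\pi(x)=(\nabla\Phi(x),\max\{G(x),b\}).$$

*Then for each $x\in U$ we have $\pi(x)\in\mathcal N$, the form $\Phi''(x)$ is coercive, and the sets $S_\delta(\pi(x))$ shrink to $x$.*

*Proof.* We may assume (2). Fix $(p_0,b)\in\mathcal N$ and a closed ball $B'$ containing $B$ in its interior. Apply Stegall's principle on $B'$ to $\Phi-\langle p_0,\cdot\rangle-\alpha\|\cdot\|^2$, with $\alpha$ small and $N$ large. As in Lemma 3.2, we obtain $x^\circ$ and $p^\circ$ such that $\pi^\circ=(p^\circ,\max\{G(x^\circ),b\})\in\mathcal N$ and

$$\Phi(y)-\Phi(x^\circ)-\langle p^\circ,y-x^\circ\rangle\ge\alpha\|y-x^\circ\|^2,\qquad y\in B'. \tag{17}$$

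At a point feasible for $\pi^\circ$, the cubic term is no larger than at $x^\circ$. By (17) and (2), $x^\circ$ solves $(P_{\pi^\circ})$ and lies in $B$. Hence $p^\circ=\nabla\Phi(x^\circ)$ and $\Phi''(x^\circ)\ge2\alpha\,\mathrm{Id}$.

Choose a ball $W\subset B'$ centered at $x^\circ$ on which $\Phi''\ge\alpha\,\mathrm{Id}$. For all $x$ in a small neighborhood $U$ of $x^\circ$ we have $\pi(x)\in\mathcal N$ and

$$\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle\ge\tfrac\alpha2\|y-x\|^2,\qquad y\in B'.$$

For $y\in W$ this is Taylor's formula. For $y\notin W$ it follows from (17) by uniform convergence as $x\to x^\circ$. The left side is at most $O(\delta)$ on $S_\delta(\pi(x))$, which proves the lemma. ∎

Call $\pi$ *good* if the sets $S_\delta(\pi)$ shrink to a nondegenerate solution.

*Good parameters are dense.* Apply Lemma 5.1 to a nonempty open set $\mathcal N$. For $I\subset\{1,\dots,n\}$ let $G_I=(g_i)_{i\in I}$. The rank of $G_I'$ is bounded, integer-valued and lower semicontinuous, so it is locally constant on an open dense set. Choose $x'\in U$ near which all these ranks are constant.

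If the rank of $G_I'$ there is less than $|I|$, the constant rank theorem shows that $G_I$ maps a neighborhood of $x'$ into a compact null subset of $\mathbb R^I$. Hence there are a neighborhood $U'$ of $x'$ and a closed null set $\Sigma\subset\mathbb R^n$ such that, for $c\notin\Sigma$, the active gradients are independent at every point of $U'$.

Write $\pi(x')=(p',c')$ and choose $\delta$ with $S_\delta(\pi(x'))\subset U'$. Let $\mathcal N'$ consist of the pairs $(p,c)\in\mathcal N$ in a small open ball about $(p',c')$ such that $c\notin\Sigma$ and $c_i>c_i'$ for all $i$. This set is nonempty and open. For its elements $x'$ is feasible, so all solutions lie in $S_\delta(\pi(x'))$ if the ball is small. These solutions therefore have independent active gradients.

Apply Lemma 5.1 to $\mathcal N'$, obtaining new $b,N,U,\Phi$. Choose $x\in U$ outside the boundaries of the open sets $\{g_i>b_i\}$. This is possible because these boundaries are nowhere dense. The active set at $x$ for $\pi(x)$ is $I=\{i:g_i(x)\ge b_i\}$. The active gradients are independent and thus nonzero, so the choice of $x$ excludes $g_i(x)=b_i$.

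The multipliers $\lambda_i=3N(g_i(x)-b_i)^2$, $i\in I$, are therefore positive. On the common kernel of the active derivatives, the Hessian of the Lagrangian equals $\Phi''(x)$ and is coercive. So $\pi(x)\in\mathcal N$ is good.

*Good parameters form an open set.* Let $\bar\pi$ be good, with solution $\bar x$ and active set $I$. By nondegeneracy, the implicit function theorem applies to

$$\nabla f(x)+\sum_{i\in I}\lambda_i\nabla g_i(x)=p,\qquad g_i(x)=c_i\quad(i\in I).$$

It gives C¹ maps $x(\pi)$ and $\lambda(\pi)$ near $\bar\pi$. The other constraints stay inactive and the three nondegeneracy conditions persist. Put

$$L_\pi=F_\pi+\sum_{i\in I}\big[\lambda_i(\pi)(g_i-c_i)+\kappa(g_i-c_i)^2\big].$$

Then $\nabla L_\pi(x(\pi))=0$, and $L_{\bar\pi}''(\bar x)$ is coercive on $X$ for large $\kappa$. Choose $a>0$ and a ball $W$ about $\bar x$ such that, for all $\pi$ near $\bar\pi$,

$$L_\pi''\ge a\,\mathrm{Id},\qquad\kappa|g_i-c_i|\le\lambda_i(\pi)\quad(i\in I)\qquad\text{on }W.$$

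We have $v(\pi)\le F_\pi(x(\pi))\to v(\bar\pi)$ as $\pi\to\bar\pi$. Since the sets $S_\delta(\bar\pi)$ shrink to $\bar x$, it follows from (2) that $S_\delta(\pi)\subset W$ for small $\delta$ and $\pi$ near $\bar\pi$. For $y\in S_\delta(\pi)$ we then get

$$\tfrac a2\|y-x(\pi)\|^2\le L_\pi(y)-L_\pi(x(\pi))\le\Big(1+2\sum_{i\in I}\lambda_i(\pi)\Big)\delta.$$

So $\pi$ is good. Intersecting the set of good parameters with the set in Corollary 2.4 proves Theorem 4.1. ∎

## 6. Limits of Theorem 2.3

In this section $h=0$, $H=0$ and the cost grows superlinearly. On a Banach space $X$, penalty stability is defined as before, with $p\in X^*$. Lebesgue spaces are taken over $[0,1]$.

**Theorem 6.1.** *In each of the following cases there is a problem (P) with a nonempty open set of strictly feasible pairs $(p,c)$, none of which is penalty stable:*

1. *$X=L^2$, $Y=\mathbb R$, and $f,G$ have Lipschitz gradients;*
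2. *$X=L^q$ for any given $q\in(2,\infty)$, $Y=\mathbb R$, and $f,G$ are as smooth as in (A1);*
3. *$X=L^2\times\mathbb R$, $Y=L^1\times L^1\times\mathbb R^3$ with a suitable cone having interior, and $f,G$ are continuous polynomials of degree two.*

*There is also a problem on $\ell^2$ with one constraint, satisfying (A1)–(A3), for which all pairs $(0,c)$ with $0<c<1$ are strictly feasible and none is penalty stable.*

A function on a Hilbert space with Lipschitz gradient is a convex function minus a multiple of $\|x\|^2$. So case 1 also shows that $w$ cannot in general be kept fixed in Theorem 2.3 when convex terms are present.

## 7. Proof of Theorem 6.1

Call a solution $x^*$ *critical* if for each $a>0$ there is $\rho\in(0,1)$ such that

$$\|x-x^*\|\le\rho\ \text{ and }\ Q_\pi(x)\le-se\quad\Longrightarrow\quad s\le a\|x-x^*\|.$$

**Lemma 7.1.** *If $(P_\pi)$ has a critical solution, then $\pi$ is not penalty stable.*

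*Proof.* Given $\eta$ and $\Lambda$, put $a=\eta/(2\|e\|)$ and take the corresponding $\rho$. Note that $\|e\|\ge1$. For $0<\sigma<\min\{1,\rho/\Lambda\}$, the maps

$$\ell_0(x)=a\min\{\|x-x^*\|,1\},\qquad\ell(x)=(\ell_0(x)+a\sigma)e$$

define an $\eta$-perturbation. Its feasible points are feasible for $(P_\pi)$ and lie outside $B(x^*,\rho)$. Their cost is thus at least $v(\pi)+a\rho$. With coefficient $\Lambda$, the penalized value at $x^*$ is at most $v(\pi)+\Lambda a\sigma$, which is smaller. ∎

By Stegall's principle and (2), solutions exist for a dense set of strictly feasible parameters. Penalty stability is an open property. In cases 1–3 it therefore suffices to find a nonempty open set of parameters on which every solution is critical.

These examples involve finitely many integral functionals. By Lyapunov's convexity theorem, their joint range is convex. Strict feasibility and separation then give nonnegative multipliers, satisfying complementary slackness, for which a solution minimizes the Lagrangian globally. Replacing the solution by rational constants on measurable sets shows that it minimizes the integrand almost everywhere.

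**Cases 1 and 2.** Let $2\le q<\infty$. Choose nonnegative $\chi,\psi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-1/4,1/4]$, $\psi(0)=0$ and $\psi=2$ on the support of $\chi'$. Put

$$f(x)=\int(|x|^q+\psi(x))\,dt,\qquad G(x)=\int\chi(x)\,dt.$$

These functionals have the stated smoothness. Let $0<c<1/2$, so that $x\equiv1$ is strictly feasible. Let $\|p\|$ be so small that $|p(t)|<4^{1-q}$ on a set of measure greater than $1/2$.

For a solution $x^*$ with multiplier $\lambda$, the value $x^*(t)$ minimizes

$$|\xi|^q+\psi(\xi)+\lambda\chi(\xi)-p(t)\xi.$$

This function equals $1-|p(t)|$ at one of the points $\pm1$. On the support of $\chi'$ it is at least $2-|p(t)|$. Hence $\chi'(x^*)=0$ almost everywhere, and $G'(x^*)=0$.

If $\lambda=0$, comparison with $\xi=0$ gives $|x^*(t)|<1/4$ wherever $|p(t)|<4^{1-q}$. Then $G(x^*)>1/2>c$, which is impossible. So $\lambda>0$ and $G(x^*)=c$. Thus $x^*$ is critical.

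**Case 3.** Give $Y$ the sum norm. For $y=(u,\tau,\gamma,a,b)\in Y$ put

$$\nu(y)=\max\Big\{\int(|u|-\tau)_+\,dt-a,\ \int(|u|-\tau-\gamma)_+\,dt-b\Big\}.$$

This function is sublinear and $\nu(y)\le\|y\|$. Let $K=\{y:\nu(-y)\le0\}$ and $e=(0,0,0,-1,-1)$. Then $y\le se$ if and only if $\nu(y)\le s$. Define

$$f(x,\sigma)=\|x\|^2+30\sigma+\sigma^2,\qquad G(x,\sigma)=(x,x^2,0,\sigma,0).$$

Let the linear perturbation $(p,p')$ be close to $0$, and let $-c=(u,\tau,\gamma,a,b)$ be close to $(0,-0.02,0.01,0,0.005)$. With $k_t(\xi)=|\xi+u(t)|-\xi^2-\tau(t)$, the constraint reads

$$\int k_t(x(t))_+\,dt\le\sigma+a,\qquad I(x):=\int(k_t(x(t))-\gamma)_+\,dt\le b.$$

The point $x\equiv2$, $\sigma=0.01$ is strictly feasible.

Let $(x^*,\sigma^*)$ be a solution with multipliers $\lambda_1,\lambda_2$. Feasibility and comparison with the point above give $-a\le\sigma^*\le0.2$. Hence $\lambda_1=30+2\sigma^*-p'\in[29,31]$. For almost every $t$, the number $\xi_0=x^*(t)$ minimizes

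$$j(\xi)=\xi^2-p(t)\xi+\lambda_1k_t(\xi)_++\lambda_2(k_t(\xi)-\gamma)_+.$$

We claim that

$$k_0:=k_t(\xi_0)>\gamma\quad\Longrightarrow\quad\xi_0=-u(t)\ \text{ and }\ |\xi_0|\le1/2. \tag{18}$$

Assume $k_0>\gamma$. If $\xi_0\ne-u(t)$, then $j$ is strictly concave near $\xi_0$, which is impossible. Thus

$$k_t(\xi_0+d)=k_0+|d|-2\xi_0d-d^2. \tag{19}$$

Let $d_\pm>0$ satisfy $k_t(\xi_0\pm d_\pm)=0$. Comparing $j(\xi_0)$ with the chord through these two points gives $\lambda_1k_0\le d_+d_-$.

Suppose that $\xi_0>1/2$. The function $D(s)=(s+\sqrt{s^2+4k_0})/2$ is 1-Lipschitz, and $D(s)\ge\sqrt{k_0}$ for $s\ge0$. Solving for $d_\pm$ in (19) and using $k_0>\gamma>1/121$, we get

$$29\le\frac{d_+d_-}{k_0}=\frac{D(2\xi_0+1)}{D(2\xi_0-1)}\le1+\frac2{\sqrt{k_0}}\le23.$$

This is absurd. The case $\xi_0<-1/2$ is symmetric, and (18) is proved. From (18) and (19),

$$I(x)\ge I(x^*)-\|x-x^*\|^2\quad\text{for all }x\in L^2. \tag{20}$$

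It remains to show that $I(x^*)=b$. We may assume that $\gamma\le0.011$ and $b\le0.006$. We may also assume that $|u|$, $|\tau+0.02|$ and $|p|$ are at most $0.001$ on a set $E$ of measure at least $0.9$.

Suppose that $\lambda_2=0$, and let $t\in E$. Then $j(-u(t))<0.7$. On the other hand, $k_t(\xi)\le\gamma$ forces $|\xi|>1$ and hence $j(\xi)>0.9$. So $k_t(\xi_0)>\gamma$, and (18) gives $k_t(\xi_0)\ge0.018$. Consequently $I(x^*)\ge0.9\cdot0.007>b$, a contradiction.

Thus $\lambda_2>0$ and $I(x^*)=b$. By (20), $\nu(G(x,\sigma)-c)\ge-\|x-x^*\|^2$, so the solution is critical.

**The last assertion.** Let $(e_k)$ be the standard basis of $\ell^2$ and let $(a_k)$ be dense in $(0,1)$. Take a smooth radial function $\chi:\ell^2\to[0,1]$ with $\chi(0)=1$ and support in $B(0,1/2)$. Put

$$G(x)=2-\sum_k(2-a_k)\chi(x-e_k),$$

$$f(x)=2+(\|x\|^2-4)_+^3-\sum_k(2+a_k)\chi(x-e_k).$$

Assumptions (A1)–(A3) hold. Let $p=0$ and $0<c<1$. The points $e_k$ with $a_k<c$ are strictly feasible and have cost $-a_k$. Every feasible point lies in a ball $B(e_k,1/2)$ with $a_k\le c$, and $f\ge-a_k$ on this ball. So the infimum is $-c$.

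If (P1) held, the penalized infimum would also be $-c$. The points $e_k$ with $a_k\downarrow c$, $a_k>c$, would then form a minimizing sequence for the penalized problem. Their distance from the feasible set is at least $1/2$, contradicting (P1). Theorem 6.1 is proved. ∎
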